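\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\W}{\mathcal W}
\newcommand{\Err}{\mathcal E}
\DeclareMathOperator{\Exp}{\mathbf E}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Multilevel Projected Semi-Stochastic Gradient Descent with Mini-Batches:\\ a Uniform Linear Rate without Weak Strong Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a mini-batch semi-stochastic method for minimizing a smooth finite sum of the form $g(Aw)+q^Tw$ over a polyhedron $\{Cw\le c\}$. Known linear rates for this problem depend polynomially on a growth condition number $\kappa_F$, which is unbounded as $q$ varies. Our method has an accelerated linear rate per parallel step that is set by a number $\kappa$, formed from the curvature bounds and a Hoffman constant of $A$ and $C$ alone. It needs neither a growth condition nor compactness, allows any separable convex penalty, and accesses the smooth part only through component gradients. If quadratic growth holds with $\kappa_F\ge2\kappa$, the number of sequential steps falls from $O(\sqrt{\kappa_F}\log\frac1\epsilon)$ to $O(\sqrt\kappa\log\frac{\kappa_F}{\kappa\epsilon})$, which we prove optimal among linear-span methods. The total number of component gradients is polylogarithmic in $\kappa_F$.
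\end{abstract}

\section{Introduction}

We study the convex problem
\begin{equation}\label{prob}
\min_{w\in\R^d}\{F(w):=f(w)+\psi(w)\},\qquad f(w)=g(Aw)+q^Tw=\frac1n\sum_{i=1}^nf_i(w).
\end{equation}
Here $\psi$ is closed, proper and convex with domain $\W$, and we can evaluate
$\prox_{\tau\psi}(x)=\argmin_z\{\tau\psi(z)+\frac12\|z-x\|^2\}$. The solution set $\W^*$ is assumed nonempty, and $F_*$ is the optimal value. If $\psi$ is the indicator of a polytope, the proximal map is the projection and \eqref{prob} is the problem of Liu and Tak\'a\v{c}~\cite{LT}. Norms are Euclidean, and $D(x,y):=f(x)-f(y)-\nabla f(y)^T(x-y)$.

\begin{assumption}\label{a1}
Each $f_i:\R^d\to\R$ is convex and has an $L$-Lipschitz gradient.
\end{assumption}

\begin{assumption}\label{a2}
The function $g$ is $\mu$-strongly convex on $A\W$, where $\mu>0$. Thus $D(x,y)\ge\frac\mu2\|A(x-y)\|^2$ for all $x,y\in\W$.
\end{assumption}

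\begin{assumption}\label{a3}
There is $\theta>0$ such that, for all $x,y\in\W$, some $u\in\R^d$ satisfies
\[
Au=A(x-y),\qquad \|u\|\le\theta\|A(x-y)\|,\qquad \psi(x-u)+\psi(y+u)\le\psi(x)+\psi(y).
\]
\end{assumption}

We write
\[
\nu:=\mu/\theta^2,\qquad \kappa:=L/\nu ,
\]
and enlarge $\theta$ if necessary so that $\kappa\ge1$.

\begin{remark}\label{r1}
Assumption~\ref{a3} holds for every $\psi(w)=\sum_j\psi_j((Cw)_j)$ with closed convex functions $\psi_j$ of one variable, and in particular for the indicator of any polyhedron $\{Cw\le c\}$. By Lemma~\ref{l:exchange}, we may take for $\theta$ the Hoffman constant $\theta(A,[C;-C])$, which does not depend on $q$, $c$ or the $\psi_j$. If the rows of $C$ come in opposite pairs, this is the constant $\theta(A,C)$ used in \cite{LT}. That is so in both of their settings.

\paragraph{Type I Primal Setting} Least-squares and logistic regression over an $\ell_1$ or $\ell_\infty$ ball are covered. Over a box we may add any separable convex penalty without changing the bound on $\theta$. This includes $\sum_i|w_i|^4$, for which quadratic growth can fail.

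\paragraph{Type II Dual Setting} In the dual of the hinge-loss SVM, $q=-(1,\dots,1)^T$ and $\W$ is a box whose size is set by the regularization parameter. One value of $\kappa$ serves for all values of that parameter.
\end{remark}

\begin{remark}\label{r2}
\emph{Weak strong convexity}, or quadratic growth, is the condition
\begin{equation}\label{qg}
F(w)-F_*\ge\tfrac{\mu_F}2\dist(w,\W^*)^2\quad(w\in\W),\qquad \kappa_F:=L/\mu_F .
\end{equation}
The main theorem of \cite{LT} yields the complexity $O((n+\kappa_F)\log\frac1\epsilon)$ for their method, PS2GD. It is stated with $\mu_F=\mu/\theta(A,C)^2$. This value is valid if $q$ lies in the range of $A^T$. In general it is not, because the proof of \cite[Lemma~5]{LT} identifies $\W^*$ with $\{w\in\W:Aw=Aw_*\}$.

For example, minimize $\frac12x^2+\delta y$ over $[0,1]^2$, starting at $(0,1)$. Here $\kappa=1$, but $\kappa_F\ge1/(2\delta)$. A PS2GD step of size at most $1/L=1$ lowers $y$ by at most $\delta$, so halving the error takes at least $1/(2\delta)$ steps. A rate that depends only on $\kappa$ therefore requires a different method.
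\end{remark}

\paragraph{\emph{Related Work}}
The semi-stochastic gradient estimate comes from SVRG~\cite{JZ}, and its mini-batch form from mS2GD~\cite{KLRT}. On a polytope, \eqref{qg} holds with a constant that involves $q$ and the diameter; see Wang and Lin~\cite{WL} and Beck and Shtern~\cite[Lemma~2.5]{BS}. Gong and Ye~\cite{GY} used this property to prove linear convergence of projected SVRG. Under \eqref{qg}, the restarted fast gradient method takes $O(\sqrt{\kappa_F}\log\frac1\epsilon)$ steps~\cite{NNG}. Restarted Varag~\cite[Theorem~3]{LLZ} uses
\begin{equation}\label{varag}
O\big((n+\sqrt{n\kappa_F})\log\tfrac1\epsilon\big)
\end{equation}
component gradients, which is the best published bound we know for $\kappa_F\ge n$. Without growth, the known bound is $O(n\log\log n+\|w_0-w_*\|\sqrt{nL/\epsilon})$~\cite{SJM}. Hoffman constants restricted to a trajectory are studied in~\cite{CMY}.

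The closest work in aim is by Cole, Hertrich, Tao and V\'egh~\cite{CHTV}. Their first-order method for linear programs depends only logarithmically on the cost and the right-hand side. It uses the explicit matrix and fixes variables to their bounds. Its step count is polynomial in the dimensions, cubic in a circuit imbalance measure and cubic in $\log\frac1\epsilon$.

We use several known ideas. The exchange in Assumption~\ref{a3} is the argument behind the proximity theorems of \cite{CGST,HS}. Our subproblems are Bregman versions of those in the proximal method of multipliers~\cite{Roc}. Refining primal and dual accuracy separately recalls double scaling~\cite{AGOT}, and Renegar and Grimmer~\cite{RG} run parallel copies of a method that pass points along a chain. Our inner solver combines Katyusha momentum~\cite{AZ}, dual averaging as in \cite{MS,SJM}, and the $\log\log n$ start-up of \cite{SJM}.

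\paragraph{\emph{Our contributions}}
We introduce a multilevel method, ML-PS2GD. First, it converges linearly with a rate and a prefactor that are uniform in $q$, $c$ and the penalty, apart from the initial distance to a solution (Theorem~\ref{main}). Second, under \eqref{qg} it replaces the polynomial dependence on $\kappa_F$ in \eqref{varag} by a polylogarithmic one (Corollary~\ref{cor}). Third, its number of sequential steps is optimal among linear-span methods, jointly in $\kappa$, $\kappa_F$ and $\epsilon$ (Theorem~\ref{lower}). The main tool is Lemma~\ref{l:key}, which takes the place of weak strong convexity.

\section{Projected Algorithms and ML-PS2GD}

Fix a mini-batch size $b\in\{1,\dots,n\}$ and put
\[
r:=2^{10},\qquad \sigma:=\nu/r^2,\qquad M:=\lceil n/b\rceil,\qquad \Gamma:=2L(1+M/b)/M^2 .
\]
Given a reference point $\tilde x$, we estimate $\nabla f(y)$ by
\begin{equation}\label{est}
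G=\nabla f(\tilde x)+\frac1b\sum_{i\in I}\big(\nabla f_i(y)-\nabla f_i(\tilde x)\big),
\end{equation}
where $I$ is a fresh, uniformly random subset of $\{1,\dots,n\}$ of size $b$.

Every subproblem has the form $\min_z f(z)+R(z)$, where $R$ is the sum of a positive multiple of $\psi$, a linear function and $\frac\sigma2\|z-o\|^2$ for some center $o$. Each minimization in Algorithms~\ref{alg:run} and~\ref{alg:solve} is therefore one proximal step. In the setting of \cite{LT} it is one projection onto $\W$.

\begin{algorithm}[H]
\caption{$\textsc{Run}(R,x_0,z_0,S,\tau)$}\label{alg:run}
\begin{algorithmic}[1]
\State $N\gets SM$, \ $\alpha\gets2L/(N\tau)$, \ $\gamma\gets\alpha/b$, \ $B\gets1+\alpha+\gamma$, \ $\tilde x\gets x_0$
\For{$i=0,\dots,N-1$}
\State If $M$ divides $i$, compute $\nabla f(\tilde x)$
\State $y_i\gets(z_i+\alpha x_i+\gamma\tilde x)/B$; let $G_i$ be the estimate \eqref{est} at $y_i$
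\State $z_{i+1}\gets\argmin_z\{(G_0+\dots+G_i)^Tz+(i+1)R(z)+\frac{N\tau}2\|z-z_0\|^2\}$
\State $x_{i+1}\gets(z_{i+1}+\alpha x_i+\gamma\tilde x)/B$
\State If $M$ divides $i+1$, set $\tilde x\gets(x_{i-M+2}+\dots+x_{i+1})/M$
\EndFor
\State \Return $x^+=\dfrac{x_1+\dots+x_N+\alpha x_N+\gamma M\tilde x}{N+\alpha+\gamma M}$ and $\bar G=\dfrac{G_0+\dots+G_{N-1}}N$
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[H]
\caption{$\textsc{Solve}(R,o)$}\label{alg:solve}
\begin{algorithmic}[1]
\State $x\gets\argmin_z\{\nabla f(o)^Tz+R(z)+\frac L2\|z-o\|^2\}$, \ $\zeta\gets L$, \ $S\gets1$
\While{$\zeta>\sigma/r$}
\State If $\zeta\le16\Gamma/S^2$, set $S\gets2S$
\State $\tau\gets\sqrt{\zeta\Gamma}/S$, \ $(x,\cdot)\gets\textsc{Run}(R,x,o,S,\tau)$, \ $\zeta\gets2\tau$
\EndWhile
\State $(\cdot,\bar G)\gets\textsc{Run}(R,x,x,\lceil\sqrt{8\Gamma/\sigma}\,\rceil,\sigma/4)$
\State \Return $(x,\bar G)$
\end{algorithmic}
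\end{algorithm}

Epoch $k$ of the main method has $J_k:=\lceil k/10\rceil$ levels. Level $j$ produces a point $x_j^k$ and a linear term $l_j^k$. For all $k\ge0$ we use the boundary values
\[
l_0^k:=0,\qquad x_j^k:=w_0\quad\text{for }j>J_k .
\]

\begin{algorithm}[H]
\caption{ML-PS2GD}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input:} starting point $w_0\in\R^d$; constants $L$ and $\kappa$; mini-batch size $b$
\For{$k=1,2,\dots$}
\For{$j=1,\dots,J_k$ in parallel}
\State $R(z)\gets r^{j-1}\psi(z)+(l_{j-1}^{k-1})^Tz+\frac\sigma2\|z-x_{j+1}^{k-1}\|^2$
\State $(x_j^k,\bar G)\gets\textsc{Solve}(R,x_{j+1}^{k-1})$; if $j=1$, set $w_k\gets x_1^k$
\State $l_j^k\gets r\,(l_{j-1}^{k-1}+\bar G)-\nabla f(w_{k-j+1})$
\EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

Level $1$ takes an approximate proximal point step on $F$. Levels with large $j$ can move far along $\ker A$, where $f$ has no curvature, but they control $Aw$ only loosely. Levels with small $j$ do the opposite. Each level takes its center from level $j+1$ and its linear term from level $j-1$, and so inherits the more accurate part of each neighbour. The method never multiplies by $A$.

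\section{Complexity Result}

A \emph{step} consists of $O(b)$ component gradients, evaluated in parallel, and at most one proximal map. A full gradient counts as $M$ steps. Let
\[
T_b:=n\log_2\log_2(4n/b)+\sqrt{n\kappa}+b\sqrt\kappa .
\]
All proofs are in Appendix~\ref{app:proofs}.

\begin{theorem}\label{main}
Let Assumptions~\ref{a1}--\ref{a3} hold and let $w_*\in\W^*$. For every $k\ge1$, ML-PS2GD produces $w_k\in\W$ with
\[
\Exp[F(w_k)-F_*]\le77\cdot2^{-k/2}\,\frac L\kappa\,\|w_0-w_*\|^2 .
\]
In each epoch, each level evaluates $O(T_b)$ component gradients in $O(T_b/b)$ sequential steps. The implied constants are absolute.
\end{theorem}

\begin{remark}
Let $\ell=\log(2+\nu\|w_0-w_*\|^2/\epsilon)$. Expected error $\epsilon$ takes $O(\ell\,T_b/b)$ sequential steps and $O(\ell^2T_b)$ component gradients in total. For $b\le\sqrt n$ the bound on the total does not grow with $b$, so mini-batching gives linear speedup. We have $T_b/b=O(\sqrt\kappa)$ for $b=n$, and already for $b=\lceil\sqrt n\rceil$ if $\kappa\ge n(\log_2\log_24n)^2$.
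\end{remark}

\begin{cor}\label{cor}
Suppose also that \eqref{qg} holds. Let $w_0\in\W$, $\epsilon\in(0,1)$ and $\Lambda:=2+\kappa_F/\kappa$. Without knowing $\mu_F$, ML-PS2GD reaches expected error $\epsilon\,(F(w_0)-F_*)$ in
\[
O\big((T_b/b)\log(\Lambda/\epsilon)\big)
\]
sequential steps. If it is restarted every $\lceil4\log_2(154\Lambda)\rceil$ epochs, the same bound holds with $O(\log\Lambda)$ levels, and the total number of component gradients is
\[
O\big(T_b\log\Lambda\,\log(\Lambda/\epsilon)\big).
\]
\end{cor}

To compare this with \eqref{varag}, let $b\le\sqrt n$ and $\kappa_F\ge\kappa\ge n(\log_2\log_24n)^2$. The two bounds are then
\[
\sqrt{n\kappa}\cdot\sqrt\Lambda\,\log\frac1\epsilon\quad\text{(Varag)},\qquad
\sqrt{n\kappa}\cdot\log\Lambda\,\log\frac\Lambda\epsilon\quad\text{(ML-PS2GD)}.
\]
For $\epsilon\le\frac12$ the second is at most a constant times the first. Their ratio tends to zero as $\Lambda\to\infty$, which can happen with $A$, $C$ and $g$ fixed (Remark~\ref{r2}). If $\kappa_F<\kappa$, then \eqref{varag} remains the better bound.

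\section{Lower Bounds}

A \emph{linear-span method} starts from $w_0=0$. A \emph{call} evaluates some $\nabla f_i$, or $\prox_{\tau\psi}$ for any $\tau>0$. In one \emph{round} the method makes any number of calls, at points in the span of the answers from earlier rounds. Its output $w$ lies in the span of all answers. Started at $0$, PS2GD and ML-PS2GD are such methods, and a step takes at most two rounds.

\begin{theorem}\label{lower}
There are instances of \eqref{prob}, with $n=1$ and satisfying Assumptions~\ref{a1} and~\ref{a2}, on which every linear-span method obeys the following bounds.
\begin{enumerate}
\item[(a)] Let $\kappa>1$, $\kappa_F\ge2\kappa$ and $0<\epsilon\le\frac12$. On a polyhedrally constrained instance satisfying Assumption~\ref{a3} and \eqref{qg} with these constants, reaching $F(w)-F_*\le\epsilon(F(0)-F_*)$ takes at least
$\frac{\sqrt\kappa-1}4\ln\frac{\kappa_F}{\kappa\epsilon}$ rounds.
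\item[(b)] Let $\kappa=2$, $\kappa_F\ge8$ and $k\ge1$. On an instance with separable quadratic $\psi$ satisfying Assumption~\ref{a3} and \eqref{qg} with these constants, the output after $k$ calls has
\[
F(w)-F_*\ge\frac{\max\{F(0)-F_*,\|w_*\|^2\}}{2\kappa_F(k+2)^4}\exp\Big(-\frac{2\pi^2(k+1)}{\ln(\kappa_F/4)}\Big).
\]
\item[(c)] Let $m\ge1$. On an instance over a polyhedron $\{Cw\le c\}$ with $L=2$, $\mu=1$ and $\theta(A,C)\le2$, the output after fewer than $2m$ rounds has $F(w)-F_*\ge\|w_*\|^2/(24m^2)$.
\end{enumerate}
\end{theorem}

Part (a) matches the step count of Corollary~\ref{cor} for $b=n$ and $\kappa\ge2$. For large $\kappa_F$ and $\epsilon\le\kappa_F^{-2}$, part (b) forces $\Omega(\log\kappa_F\log\frac1\epsilon)$ calls. So the second logarithm cannot be removed, in general, from the combined number of gradient and proximal calls. Part (c) shows that Theorem~\ref{main} would be false for every linear-span method if the one-sided constant $\theta(A,C)$ replaced $\theta(A,[C;-C])$. The domains in all three parts are unbounded.

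\section{Conclusion}

For problem~\eqref{prob}, the linear rate per parallel step need not depend on the linear term, the right-hand side or the growth of the objective. ML-PS2GD attains the optimal such rate and keeps the $\sqrt n$ saving of accelerated variance reduction. The method needs an upper bound on $\kappa$. Its absolute constants are large, and we have not tested it numerically. We do not know whether its total work is optimal for general $n$ and $\kappa$, or whether the second logarithm is needed when $\psi$ is the indicator of a polyhedron.

\appendix
\section{Technical Results}

Lemmas~\ref{l:est}--\ref{l:step} are stated under Assumptions~\ref{a1}--\ref{a3}. Every random variable below takes finitely many values. The first lemma is quoted from the literature.

\begin{lemma}[Hoffman bound \cite{Hof}, in the form of {\cite[Lemma~15]{WL}}]\label{l:hoffman}
Let $\theta(A,C)$ be the supremum of $\|(u,v)\|$ over all $u\ge0$ and $v$ such that $\|C^Tu+A^Tv\|=1$ and the rows of $C$ and $A$ with nonzero coefficients are linearly independent. If $P=\{x:Cx\le c,\ Ax=z\}$ is nonempty, then for every $w$,
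\[
\dist(w,P)\le\theta(A,C)\,\|([Cw-c]^+,\,Aw-z)\| .
\]
\end{lemma}

\begin{lemma}[Exchange]\label{l:exchange}
If $\psi(w)=\sum_j\psi_j((Cw)_j)$ with convex $\psi_j:\R\to\R\cup\{+\infty\}$, then Assumption~\ref{a3} holds with $\theta=\theta(A,[C;-C])$.
\end{lemma}

\begin{lemma}[Gradient estimates]\label{l:est}
The estimate \eqref{est} satisfies $\Exp G=\nabla f(y)$ and $\Exp\|G-\nabla f(y)\|^2\le\frac{2L}bD(\tilde x,y)$. In every outcome, $G-q$ is orthogonal to $\ker A$.
\end{lemma}

In the next two lemmas, $R$ is closed and $\sigma$-strongly convex with domain $\W$, and $z_*$ minimizes $P:=f+R$.

\begin{lemma}[One run]\label{l:run}
Let $x_0\in\W$ and $\omega:=\Gamma/(\tau S^2)$. For the output of Algorithm~\ref{alg:run} there is a random affine function $\bar\ell$ with gradient $\bar G$ such that $\Exp\bar\ell(z)\le f(z)$ for each fixed $z$, and
\[
(1+\omega)\Exp P(x^+)\le\omega P(x_0)+\Exp\min_z\big\{\bar\ell(z)+R(z)+\tfrac\tau2\|z-z_0\|^2\big\}.
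\]
\end{lemma}

\begin{lemma}[Inner solver]\label{l:solve}
Algorithm~\ref{alg:solve} uses $O(T_b)$ component gradients in $O(T_b/b)$ steps. Its output has $x\in\W$ and
\[
\Exp[P(x)-P(z_*)]\le\frac\sigma{2r}\|z_*-o\|^2,\qquad
\Exp\max_z\{\bar G^T(x-z)+R(x)-R(z)\}\le\frac\sigma r\|z_*-o\|^2 .
\]
\end{lemma}

Fix $w_*\in\W^*$. A \emph{state} is a triple $X=(x,s,p)$ with $x,p\in\W$ and $s-q\perp\ker A$. Its error at weight $t>0$ is
\begin{align}
\Err_t(X)&:=e_t(x,s)+tD(x,p)+tD(p,w_*),\nonumber\\
e_t(x,s)&:=\max_z\Big\{\psi(x)-\psi(z)+s^T(x-z)-\frac{t\nu}{16}\|z-x\|^2\Big\}\ge0.\label{edef}
\end{align}
The quantity $e_t$ is a forward--backward gap of the kind used in \cite{KNS}. Since $-\nabla f(w_*)\in\partial\psi(w_*)$, the state $X_*:=(w_*,\nabla f(w_*),w_*)$ has error zero at every weight.

Take two states $X'=(x',s',p')$ and $X''=(x'',s'',p'')$, a center $o\in\R^d$ and a weight $t$. Put $t'=rt$, $t''=t/r$ and $a=t''\nu$, and define
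\begin{equation}\label{sub}
\begin{gathered}
Q(z):=t'D(z,p')+\tfrac a2\|z-o\|^2,\qquad \Phi(z):=\psi(z)+s'^Tz+Q(z),\\
\bar\Err:=\Err_{t'}(X')+\Err_{t''}(X'')+a\|o-x''\|^2 .
\end{gathered}
\end{equation}

\begin{lemma}[Two-neighbour inequality]\label{l:key}
For every $z\in\W$,
\[
Q(z)\le2\,(\Phi(z)-\min\Phi)+23\,\bar\Err .
\]
\end{lemma}

Since $a=t'\sigma$, the function $\Phi$ equals $t'(f+R)$ up to a constant, where
\begin{equation}\label{Rdef}
R(z)=\psi(z)/t'+\big(s'/t'-\nabla f(p')\big)^Tz+\tfrac\sigma2\|z-o\|^2 .
\end{equation}

\begin{lemma}[One update]\label{l:step}
Let $(x,\bar G)=\textsc{Solve}(R,o)$ for this $R$, and let $z_*$ minimize $\Phi$. Put $s=s'+t'(\bar G-\nabla f(p'))$. Let $p=p'$; if $p'=w_*$, the choice $p=x$ is also allowed. Then $X=(x,s,p)$ is a state, and
\[
Q(z_*)\le23\bar\Err,\qquad \Exp[\Phi(x)-\Phi(z_*)]\le\tfrac{23}r\bar\Err,\qquad \Exp Q(x)\le24\bar\Err,\qquad \Exp\Err_t(X)\le\tfrac14\bar\Err .
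\]
\end{lemma}

\section{Proofs}\label{app:proofs}

For $v\in\ker A$ we have $f(x+v)=f(x)+q^Tv$. Hence $\nabla f(x)-q\perp\ker A$, and $D(x,p)$ depends on $x$ only through $Ax$.

\subsection{Proof of Lemma~\ref{l:exchange}}
Let $h=x-y$. The polyhedron $\{u:Au=Ah,\ \min(Ch,0)\le Cu\le\max(Ch,0)\}$ contains $h$, and the origin satisfies its inequalities. By Lemma~\ref{l:hoffman} it contains a point $u$ with $\|u\|\le\theta\|Ah\|$. For each $j$ there is $\lambda\in[0,1]$ with $(Cu)_j=\lambda(Ch)_j$. Then
\[
(C(x-u))_j=(1-\lambda)(Cx)_j+\lambda(Cy)_j,\qquad (C(y+u))_j=\lambda(Cx)_j+(1-\lambda)(Cy)_j .
\]
Apply convexity of $\psi_j$ to both expressions, add, and sum over $j$.\qed

\subsection{Proof of Lemma~\ref{l:est}}
The estimate is unbiased by construction. The variance of a mean of $b$ samples drawn without replacement is at most $1/b$ times the second moment of one sample. By \cite[Theorem~2.1.5]{Nes}, applied to each $f_i$, this moment satisfies $\frac1n\sum_i\|\nabla f_i(y)-\nabla f_i(\tilde x)\|^2\le2LD(\tilde x,y)$.

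Let $v\in\ker A$. The functions $\lambda\mapsto f_i(y+\lambda v)$ are convex and their average is affine, so each is affine. Thus, for all $\lambda\in\R$,
\[
f_i(y)+\lambda\nabla f_i(y)^Tv=f_i(y+\lambda v)\ge f_i(\tilde x)+\nabla f_i(\tilde x)^T(y+\lambda v-\tilde x).
\]
The slopes in $\lambda$ must agree. Hence $G^Tv=\nabla f(\tilde x)^Tv=q^Tv$.\qed

\subsection{Proof of Lemma~\ref{l:run}}
Let $\hat f_i$ be the linearization of $f$ at $y_i$. Put $\ell_i(z)=\hat f_i(z_i)+G_i^T(z-z_i)$ and $\bar\ell=\frac1N\sum_{i<N}\ell_i$. Write $\Exp_i$ for expectation given the history before $G_i$ is drawn. For fixed $z$ we have $\Exp_i\ell_i(z)=\hat f_i(z)\le f(z)$.

Let $h_i=z_{i+1}-z_i$, so that $x_{i+1}=y_i+h_i/B$. Smoothness, Young's inequality and $L/(2B)\le N\tau/4$ give
\[
Bf(x_{i+1})\le Bf(y_i)+G_i^Th_i+\frac{\|G_i-\nabla f(y_i)\|^2}{N\tau}+\frac{N\tau}2\|h_i\|^2 .
\]
By Lemma~\ref{l:est}, the third term on the right has conditional mean at most $\gamma D(\tilde x,y_i)$. Also
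\[
Bf(y_i)=\hat f_i(z_i)+\alpha\hat f_i(x_i)+\gamma\hat f_i(\tilde x)\le\hat f_i(z_i)+\alpha f(x_i)+\gamma f(\tilde x)-\gamma D(\tilde x,y_i).
\]
With convexity of $R$, we obtain
\begin{equation}\label{onestep}
\Exp_i\big[BP(x_{i+1})-\alpha P(x_i)-\gamma P(\tilde x)\big]\le\Exp_i\big[(\ell_i+R)(z_{i+1})+\tfrac{N\tau}2\|h_i\|^2\big].
\end{equation}
Let $m_i$ be the minimum of $\sum_{i'<i}(\ell_{i'}+R)+\frac{N\tau}2\|\cdot-z_0\|^2$. It is attained at $z_i$, and $m_0=0$. By strong convexity, the bracket on the right of \eqref{onestep} is at most $m_{i+1}-m_i$.

Sum over $i$. The first reference point is $x_0$. For each later one, $MP(\tilde x)$ is at most the sum of the $M$ values $P(x_i)$ in its block. With $\tilde x$ now denoting the last reference point, this gives
\[
\Exp\Big[\sum_{i=1}^NP(x_i)+\alpha P(x_N)+\gamma MP(\tilde x)\Big]\le(\alpha+\gamma M)P(x_0)+\Exp m_N .
\]
Since $\alpha+\gamma M=N\omega$, Jensen's inequality and division by $N$ finish the proof.\qed

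\subsection{Proof of Lemma~\ref{l:solve}}
\emph{First bound.} Let $V=\frac12\|z_*-o\|^2$. We show that $\Exp[P(x)-P(z_*)]\le\zeta V$ throughout the loop. It holds at the start, because a proximal gradient step has $P(x)\le P(z_*)+LV$. Lemma~\ref{l:run} with $z=z_*$ shows that the next run has expected error at most $(\omega\zeta+\tau)V=2\tau V$. At termination $\zeta\le\sigma/r$.

\emph{Second bound.} Condition on $x$ and consider the last run, in which $\omega\le\frac12$. Put $\Psi=\bar\ell+R$ and $m=\Psi(x)-\min\Psi$, which is the maximum in the statement. The minimizer $\hat z$ of $\Psi$ has $\frac\sigma2\|\hat z-x\|^2\le m$. Hence
\[
\min_z\{\Psi(z)+\tfrac\sigma8\|z-x\|^2\}\le\Psi(x)-\tfrac34m .
\]
The point $x$ is fixed before this run, so $\Exp\Psi(x)\le P(x)$. Lemma~\ref{l:run} now gives $(1+\omega)P(z_*)\le(1+\omega)P(x)-\frac34\Exp m$. Thus $\Exp m\le2(P(x)-P(z_*))$, and the first bound applies.

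\emph{Cost.} While $S=1$, each run replaces $\zeta/(4\Gamma)$ by its square root. This ratio starts below $M^2$, and $S$ doubles once the ratio is at most $4$. So at most $\lceil\log_2\log_22M\rceil$ runs in the loop have $S=1$.

Just after a doubling, $\sigma/r<\zeta\le64\Gamma/S^2$. The run then makes $\zeta\le16\Gamma/S^2$, so $S$ doubles in every later iteration and stays below $8\sqrt{r\Gamma/\sigma}$. The sum of $S$ over all runs is therefore $O(\log_2\log_2(4n/b)+\sqrt{\Gamma/\sigma})$. A run uses $O(Sn)$ gradients in $O(Sn/b)$ steps. Finally, $n/M\le b$ and $bM\le2n$ give $n\sqrt{\Gamma/\sigma}\le r\sqrt{2\kappa(b^2+2n)}$.\qed

\subsection{Proof of Lemma~\ref{l:key}}
Write $\phi(z)=\psi(z)+s'^Tz$, $e'=e_{t'}(x',s')$, $e''=e_{t''}(x'',s'')$ and $H'=t'D(x',p')$. We build a comparison point by two exchanges.

Apply Assumption~\ref{a3} to $(z,x')$ to get $u_1$, and put $v=z-u_1$. Then $v\in\W$, $Av=Ax'$ and $\psi(v)-\psi(z)\le\psi(x')-\psi(x'+u_1)$. Testing \eqref{edef} for $X'$ at $x'+u_1$ gives
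\begin{equation}\label{ex1}
\phi(v)\le\phi(z)+e'+\tfrac{t'\nu}{16}\|u_1\|^2 .
\end{equation}
Apply Assumption~\ref{a3} to $(x'',v)$ to get $u_2$, and put $y=x''-u_2$. Then $y\in\W$, $Ay=Av=Ax'$ and $\psi(y)-\psi(v)\le\psi(x'')-\psi(v+u_2)$. The vector $x''-(v+u_2)=y-v$ lies in $\ker A$, so $s''^T(y-v)=s'^T(y-v)$. Testing \eqref{edef} for $X''$ at $v+u_2$ gives
\begin{equation}\label{ex2}
\phi(y)\le\phi(v)+e''+\tfrac a{16}\|v-y\|^2 .
\end{equation}
By Assumptions~\ref{a2} and~\ref{a3},
\begin{align*}
t'\nu\|u_1\|^2&\le t'\mu\|A(z-x')\|^2\le4t'D(z,p')+4H',\\
a\|u_2\|^2&\le t''\mu\|A(x''-x')\|^2\\
&\le8t''\big[D(x'',p'')+D(p'',w_*)+D(p',w_*)+D(x',p')\big]\le8\bar\Err .
\end{align*}
Since $v-y=(z-o)+(o-x'')-u_1+u_2$ and $a\le t'\nu/4$,
\[
\tfrac a{16}\|v-y\|^2\le\tfrac a4\big(\|z-o\|^2+\|o-x''\|^2+\|u_2\|^2\big)+\tfrac{t'\nu}{16}\|u_1\|^2 .
\]
Adding \eqref{ex1} and \eqref{ex2} therefore yields
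\[
\phi(y)-\phi(z)\le\tfrac12Q(z)+e'+e''+\tfrac12H'+\tfrac a4\|o-x''\|^2+2\bar\Err .
\]
Because $Ay=Ax'$, we also have
\[
Q(y)=H'+\tfrac a2\|x''-u_2-o\|^2\le H'+a\|o-x''\|^2+8\bar\Err .
\]
Insert these two bounds into the identity $Q(z)=\Phi(z)-\Phi(y)+\phi(y)-\phi(z)+Q(y)$. Using $e'+e''+\frac32H'+\frac54a\|o-x''\|^2\le\frac32\bar\Err$, we get $\frac12Q(z)\le\Phi(z)-\min\Phi+\frac{23}2\bar\Err$.\qed

\subsection{Proof of Lemma~\ref{l:step}}
By Lemma~\ref{l:est}, $\bar G-\nabla f(p')\perp\ker A$, so $X$ is a state. Lemma~\ref{l:key} at $z_*$ gives $\frac a2\|z_*-o\|^2\le Q(z_*)\le23\bar\Err$. Put
\[
\Psi(z)=t'\big(\bar G^Tz+R(z)\big)=\psi(z)+s^Tz+\tfrac a2\|z-o\|^2,\qquad m=\Psi(x)-\min\Psi .
\]
Multiplying the bounds of Lemma~\ref{l:solve} by $t'$ gives $\Exp[\Phi(x)-\Phi(z_*)]\le23\bar\Err/r$ and $\Exp m\le46\bar\Err/r$. Lemma~\ref{l:key} at $x$ then gives $\Exp Q(x)\le24\bar\Err$.

For every $z$,
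\[
\psi(x)-\psi(z)+s^T(x-z)\le m+a(x-o)^T(z-x)+\tfrac a2\|z-x\|^2 .
\]
Subtract $\frac{t\nu}{16}\|z-x\|^2=\frac{ra}{16}\|z-x\|^2$ and maximize over $z$ to obtain
\[
e_t(x,s)\le m+\frac8{r-8}\cdot\frac a2\|x-o\|^2 .
\]
For either choice of $p$,
\[
tD(x,p)+tD(p,w_*)=tD(x,p')+tD(p',w_*)\le\tfrac1r\big(t'D(x,p')+\bar\Err\big).
\]
Hence $\Err_t(X)\le m+\frac8{r-8}Q(x)+\bar\Err/r$, and
\[
\Exp\Err_t(X)\le\Big(\frac{47}{1024}+\frac{192}{1016}\Big)\bar\Err\le\frac14\bar\Err .\tag*{\qedsymbol}
\]

\subsection{Proof of Theorem~\ref{main}}
The cost follows from Lemma~\ref{l:solve}, since each level needs only one further full gradient. Put $U=\nu\|w_0-w_*\|^2$ and $t_j=r^{-j}$. Define $X_0^k=X_*$ and
\[
X_j^k=\big(x_j^k,\ t_j(l_j^k+\nabla f(w_{k-j+1})),\ w_{k-j+1}\big)\qquad(1\le j\le J_k).
\]
Consider level $j$ of epoch $k$, and take $t=t_j$, $X'=X_{j-1}^{k-1}$ and $o=x_{j+1}^{k-1}$. The triple $X'$ is defined because $j-1\le J_{k-1}$. The function \eqref{Rdef} is then the one used by Algorithm~\ref{alg:main}. Moreover, $X_j^k$ is the triple $X$ of Lemma~\ref{l:step}, with $p=x$ if $j=1$ and $p=p'$ otherwise. By induction on $k$, all these triples are states.

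\emph{Contraction.} We prove by induction on $k$ that
\begin{equation}\label{ind}
\Exp\Err_{t_j}(X_j^k)\le2^{-k-1}U\qquad(0\le j\le J_k).
\end{equation}
This is trivial for $j=0$, and hence for $k=0$. Let $k\ge1$ and $j\ge1$. If $j+1\le J_{k-1}$, take $X''=X_{j+1}^{k-1}$, so that $o=x''$. Otherwise take $X''=X_*$. In that case $o=w_0$ and $j+1\ge k/10$, so $a\|o-x''\|^2=t_{j+1}U\le2^{-k}U$. In both cases the induction hypothesis gives
\begin{equation}\label{ebar}
\Exp\bar\Err\le2^{1-k}U .
\end{equation}
Lemma~\ref{l:step}, applied conditionally on the first $k-1$ epochs, now gives \eqref{ind}.

\emph{The centers stay bounded.} The bound on $\Exp Q(x)$ in Lemma~\ref{l:step} and \eqref{ebar} show that
\begin{equation}\label{move}
\nu\Exp\|x_j^k-x_{j+1}^{k-1}\|^2\le96\,r^{j+1}2^{-k}U\qquad(1\le j\le J_k).
\end{equation}
Fix $k\ge1$, and let $o=x_2^{k-1}$ be the center of level $1$. Let $j_*$ be the largest $j\le k$ with $j\le J_{k+1-j}$. Then
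\[
o-w_0=\sum_{j=2}^{j_*}\big(x_j^{k+1-j}-x_{j+1}^{k-j}\big).
\]
Along this sum the bounds \eqref{move} grow by the factor $2r$. The last one is at most $48r^2U$, because $10j_*\le(k+1-j_*)+9$. By Minkowski's inequality,
\[
\big(\nu\Exp\|o-w_*\|^2\big)^{1/2}\le\Big(1+\frac{\sqrt{48}\,r}{1-(2r)^{-1/2}}\Big)\sqrt U\le8r\sqrt U .
\]
Thus $\sigma\Exp\|o-w_*\|^2\le64U$.

\emph{The objective value.} At level $1$, $\Phi$ equals $F+\frac\sigma2\|\cdot-o\|^2$ up to a constant. Its minimizer $z_*$ has $\sigma(o-z_*)\in\partial F(z_*)$, which implies
\[
F(z_*)+\tfrac\sigma2\|z_*-o\|^2\le F_*+\sigma(o-z_*)^T(o-w_*).
\]
Consequently
\[
F(w_k)-F_*\le\Phi(w_k)-\Phi(z_*)+\sigma\|o-z_*\|\,\|o-w_*\| .
\]
Lemma~\ref{l:step} and \eqref{ebar} give $\Exp[\Phi(w_k)-\Phi(z_*)]\le\frac{46}r2^{-k}U$ and $\sigma\Exp\|o-z_*\|^2\le92\cdot2^{-k}U$. By the Cauchy--Schwarz inequality,
\[
\Exp[F(w_k)-F_*]\le\Big(\frac{46}r+\sqrt{92\cdot64}\Big)2^{-k/2}U\le77\cdot2^{-k/2}U .\tag*{\qedsymbol}
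\]

\subsection{Proof of Corollary~\ref{cor}}
Let $w_*$ be the solution nearest to $w_0$. By \eqref{qg}, $\nu\|w_0-w_*\|^2\le2\Lambda(F(w_0)-F_*)$. So $k$ epochs multiply the expected error by at most $154\Lambda\,2^{-k/2}$, which proves the first claim. With restarts, each cycle multiplies it by at most $1/\Lambda$. Hence $\lceil\log(1/\epsilon)/\log\Lambda\rceil$ cycles suffice. Each cycle has $O(\log\Lambda)$ epochs, and each epoch has $O(\log\Lambda)$ levels.\qed

\subsection{Proof of Theorem~\ref{lower}}
Parts (a) and (c) adapt the chain constructions of \cite{Nes,AS}. Part (b) uses the classical link between rational iterations and the singular values of Cauchy matrices; see \cite{BT}. In this proof, subscripts denote coordinates.

\emph{(a)} Put
\[
\gamma=\frac{\sqrt\kappa+1}{\sqrt\kappa-1},\qquad m=1+\Big\lfloor\frac{\ln(\kappa_F/(\kappa\epsilon))}{2\ln\gamma}\Big\rfloor,\qquad \omega=\gamma^{1-m},\qquad h=\frac\epsilon{\omega(\gamma^2-1)} .
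\]
On $\R^m$ let $(Ax)_i=\gamma x_i-x_{i+1}$ for $i<m$, with $A=0$ if $m=1$. Let $f(x)=\frac12\|Ax\|^2-x_1$ and $\W=\{x:0\le x_m\le h\}$. We may take $L=(\gamma+1)^2$ and $\mu=1$. Every $x$ can be written as $u+x_mv$, where
\[
v_i=\gamma^{i-m},\qquad u_i=\sum_{l=i}^{m-1}\gamma^{i-l-1}(Ax)_l .
\]
Here $Av=0$, $\|v\|^2\le\gamma^2/(\gamma^2-1)$, $u_m=0$ and $\|u\|\le\|Ax\|/(\gamma-1)$. Applying this decomposition to a difference of feasible points shows that Assumption~\ref{a3} holds with $\theta=1/(\gamma-1)$. Thus $L\theta^2/\mu=\kappa$.

The decomposition also gives $f(x)=\sum_{l<m}\big(\frac12(Ax)_l^2-\gamma^{-l}(Ax)_l\big)-\omega x_m$. So on $\W$,
\[
F(x)-F_*=\tfrac12\|A(x-w_*)\|^2+\omega(h-x_m).
\]
Decompose $x-w_*$ in the same way and use $(h-x_m)^2\le h(h-x_m)$. This yields
\[
\|x-w_*\|^2\le\frac{2\max\{2,\epsilon/\omega^2\}}{(\gamma-1)^2}\,(F(x)-F_*).
\]
Since $\max\{2,\epsilon/\omega^2\}\le\kappa_F/\kappa$, condition \eqref{qg} holds with the prescribed $\kappa_F$.

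We have $F(0)-F_*<(\frac12+\epsilon)/(\gamma^2-1)\le\omega h/\epsilon$. Hence every point with $x_m=0$ has relative error above $\epsilon$. The matrix $A^TA$ is tridiagonal, and projection onto $\W$ does not enlarge supports. After $k$ rounds all answers are therefore supported on the first $k$ coordinates, and $m$ rounds are needed. The claim follows from $\ln\gamma\le2/(\sqrt\kappa-1)$.

\emph{(b)} Put $N=k+2$ and $\delta=\ln(\kappa_F/4)/(N-1)$. For $i\le N$ let $h_i=\frac12e^{-(i-1)\delta}$ and $v_i=\sqrt{2h_i}$. The variable is a pair of $N\times N$ matrices with the Frobenius norm. Let $A(X,Y)=X-Y$ and
\[
f(X,Y)=\tfrac12\|X-Y\|^2-v^TXv,\qquad \psi(X,Y)=\frac12\sum_{i,j}\Big(h_iX_{ij}^2+\frac{h_j}{1-h_j}Y_{ij}^2\Big).
\]
We may take $L=2$, $\mu=1$ and $\mu_F=h_N=2/\kappa_F$.

Given a difference of two points, subtract from each pair of entries $(\xi,\eta)$ in position $(i,j)$ the median of $\{0,\xi,\eta\}$. The new entries lie between $0$ and the old ones, have the same difference, and have nonpositive product. As in Lemma~\ref{l:exchange}, this verifies Assumption~\ref{a3} with $\theta=1$, so $\kappa=2$.

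The solution is $X^*_{ij}=v_iv_j/(h_i+h_j)\in(0,1]$ and $Y^*_{ij}=(1-h_j)X^*_{ij}$. Hence $F(0)-F_*=\frac12v^TX^*v$ and $\|w_*\|^2$ are both at most $2N^2$.

Let $H=\operatorname{diag}(h_i)$. A proximal call multiplies $X$ on the left by $(I+\tau H)^{-1}$ and $Y$ on the right by a diagonal matrix. A gradient call returns $(X-Y-vv^T,Y-X)$. Suppose the proximal calls so far had parameters $\tau_1,\dots,\tau_l$. By induction, all columns of all answers lie in
\[
\Big\{P(H)\prod_{i=1}^l(I+\tau_iH)^{-1}v:\ P\text{ a polynomial of degree at most }l\Big\}.
\]
This space has dimension at most $k+1<N$, so the output $X$ is singular.

The matrix $X^*$ is positive definite, and Cauchy's determinant formula gives
\[
\big((X^*)^{-1}\big)_{ii}=\prod_{j\ne i}\Big(\frac{h_i+h_j}{h_i-h_j}\Big)^2\le\prod_{l\ge1}\coth^4\frac{l\delta}2\le\exp\Big(\frac4\delta\int_0^\infty\ln\coth\frac u2\,du\Big)=e^{\pi^2/\delta}.
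\]
Therefore $\|X-X^*\|\ge\lambda_{\min}(X^*)\ge e^{-\pi^2/\delta}/N$. Combining this with $F(w)-F_*\ge\|X-X^*\|^2/\kappa_F$ proves the claim.

\emph{(c)} The variable is $(x,t)\in\R^{2m}\times\R$. With the convention $x_0=1$, put
\[
f(x,t)=\frac12\sum_{i=1}^m(x_{2i-1}-x_{2i})^2+t,\qquad \varphi(x)=\frac1{2\sqrt m}\Big(\sum_{i=1}^m|x_{2i-2}-x_{2i-1}|-1\Big),
\]
and let $\W=\{(x,t):t\ge\varphi(x)\}$. The rows of $A$ are $e_{2i-1}-e_{2i}$. The rows of $C$ have the form $(h^T,-1)$ with $\|h\|\le1$. Suppose $u\ge0$ and $\|C^Tu+A^Tv\|=1$. The last coordinate gives $\|u\|_1\le1$, and then $\sqrt2\|v\|=\|A^Tv\|\le2$. Thus $\theta(A,C)\le\sqrt3$. The solution is $x=(1,\dots,1)$, $t=-1/(2\sqrt m)$, so $\|w_*\|^2\le3m$.

The $x$-part of a projection onto $\W$ is $\prox_{\tau\varphi}(x)$ for some $\tau\ge0$. This map acts separately on the blocks $\{1\},\{2,3\},\{4,5\},\dots$, and it fixes every zero block other than the first. The gradient acts on the blocks $\{1,2\},\{3,4\},\dots$. So each round raises the largest index in the support of $x$ by at most one, and $x_{2m}=0$ after fewer than $2m$ rounds.

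The $2m$ consecutive differences of $x_0,\dots,x_{2m}$ then have absolute values summing to at least $1$. Either those appearing in $f$ or those appearing in $\varphi$ contribute at least $\frac12$. Hence
\[
F(w)-F_*\ge\min\Big\{\frac1{8m},\frac1{4\sqrt m}\Big\}=\frac1{8m}\ge\frac{\|w_*\|^2}{24m^2}.\tag*{\qedsymbol}
\]

\end{document}
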